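# Minimizing Single-Crossing Separable Objective Functions in the Unit-time Open Shop, and the Complexity of Weighted Tardiness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unit-time open shop with $n$ jobs and $m$ machines in which every job has its own nondecreasing cost function. If the marginal costs of any two jobs cross at most once, we prove that an optimal job sequence decomposes recursively into sets from a family of size $O(n^4)$. This gives a $2^{O(m)}n^7$ algorithm for the nonpreemptive problem, covering total weighted tardiness and total weighted squared tardiness. It also gives a polynomial algorithm for weighted tardiness with preemptive equal-length jobs on two identical machines, whose complexity was open. We show that these results are sharp in several respects. The latter problem is NP-hard for each fixed $m\ge 3$. Both nonpreemptive tardiness problems are strongly NP-hard when $m$ is part of the input, and for weighted tardiness the factor $2^{O(m)}$ is optimal under the Exponential Time Hypothesis. If two crossings are allowed, the nonpreemptive problem is strongly NP-hard on two machines.

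*Keywords:* Scheduling; Open shop; Parallel machines; Weighted tardiness; Decomposition; Computational complexity

## 1 Introduction

In a unit-time open shop, each of $n$ jobs needs one unit of processing on each of $m$ machines, in any order. Operations that share a job or a machine may not overlap, and all jobs are available at time zero. Job $j$ incurs a nondecreasing cost $f_j(C_j)$ at its completion time $C_j$, and we minimize $F=\sum_j f_j(C_j)$. In three-field notation this is $O|p_{ij}=1|F$. After a change of time scale, its preemptive version is the parallel machine problem $P|p_j=p,pmtn|F$.

The main examples involve weights $w_j\ge0$ and due dates $d_j$:

- $\sum w_jf(C_j)$, with one function $f$ for all jobs;
- $\sum w_jU_j$, the weighted number of late jobs;
- $\sum w_jT_j$, where $T_j=\max\{C_j-d_j,0\}$;
- $\sum w_jT_j^2$.

Cheng and Shakhlevich [7] give polynomial algorithms for the first objective with convex or concave $f$. They use a linear description of the sorted completion times, together with the fact that heavier jobs may be completed first. Their list of applications includes $\sum w_jT_j^2$. However, with unequal due dates this function is not of the first type, and the weights no longer determine the job order.

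Several due date objectives have been treated by other methods. Liu and Bulfin [14] solve the unit-time open shop for $\sum T_j$ and $\sum U_j$, and $P|p_j=p,pmtn|\sum T_j$ is also polynomial [2]. For $\sum w_jU_j$, the open shop problem is fixed-parameter tractable in $m$ [5], while the preemptive parallel machine problem is strongly NP-hard [6]. In all these cases the relevant jobs may be taken in due date order.

Weighted tardiness has no such order. Following the survey [11], Mnich and van Bevern [16] record $P2|p_j=p,pmtn|\sum w_jT_j$ as open even for constant $p$. Their Open Problem 10 asks whether it is W[1]-hard with parameter $p$. To our knowledge, the complexity of $O|p_{ij}=1|\sum w_jT_j$ was also unknown, both for each fixed $m\ge2$ and for variable $m$.

Our first aim is to replace the fixed job order by a structure that survives due dates. In the setting of [7], the marginal costs of two jobs never cross. We prove a decomposition theorem for marginal costs that cross at most once, a condition met by all four objectives above. Our second aim is to find the limits of this approach. For the tardiness objectives we obtain the following classification.

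| Problem | $m=2$ | fixed $m\ge3$ | $m$ in the input |
|---|---|---|---|
| unit-time open shop, $\sum w_jT_j$ | $O(n^7)$ | $O(n^7)$ | strongly NP-hard |
| unit-time open shop, $\sum w_jT_j^2$ | $O(n^7)$ | $O(n^7)$ | strongly NP-hard |
| preemptive equal jobs on parallel machines, $\sum w_jT_j$ | $O(n^{10})$ | NP-hard | strongly NP-hard |

The first two rows refer to nonpreemptive schedules. Running times count arithmetic operations and evaluations of the cost functions.

The closest earlier technique is Lawler's decomposition for single-machine tardiness [12], which splits the job set around one distinguished job. Related recursions for equal-length jobs are due to Baptiste, for example [1]. We split around a fictitious job instead, constructed by a discrete form of Levi's extension lemma for pseudolines [13].

Section 2 describes the solution region. Section 3 proves the decomposition theorem, and Section 4 derives the algorithms and the hardness results. Section 5 lists open questions. Two reductions are given in the Appendix.

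## 2 The solution region of the problem $O|p_{ij}=1|F$

For parallel machines we scale time so that $p=m$. A vector $\mathbf D=(D_1,\dots,D_n)$ of deadlines is *feasible* if some preemptive parallel machine schedule satisfies $C_j\le D_j$ for all $j$. Let $D_{(1)}\le\dots\le D_{(n)}$ be its sorted components, and put $D_{(i)}=0$ for $i\le0$. We rely on two known results; see also [7, Section 2].

**Result A** [3, 4]. *A vector is feasible if and only if it can be met by a preemptive unit-time open shop schedule. A feasible integer vector can be met by a nonpreemptive one. The schedules can be constructed in polynomial time.*

**Result B** [7, 9]. *A vector $\mathbf D$ is feasible if and only if*
$$\sum_{i=\mu-m+1}^{\mu}D_{(i)}\ge\mu m,\qquad \mu=1,\dots,n. \tag{1}$$
*For an integer vector, with $K(s)=|\{j:D_j\le s\}|$, an equivalent condition is*
$$\sum_{s=t}^{t+m-1}K(s)\le mt,\qquad t=0,1,2,\dots \tag{2}$$

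Rounding down all starting times keeps a nonpreemptive unit-time schedule feasible. Hence $O|p_{ij}=1|F$ amounts to minimizing $\sum f_j(D_j)$ over feasible integer vectors. The preemptive problems amount to the same minimization over feasible real vectors.

The bounds in the next lemma come from [7, Theorem 3]. We give a short proof of the form we need.

**Lemma 1.** *Every componentwise minimal feasible integer vector satisfies*
$$\max\{i,m\}\le D_{(i)}\le i+m-1,\qquad i=1,\dots,n. \tag{3}$$

**Proof.** Write $c_i=D_{(i)}$, and let $\Sigma_\mu$ be the left-hand side of (1), with $\Sigma_0=0$. The lower bounds follow from $c_1\ge m$ and $mc_i\ge\Sigma_i$.

Suppose that $i$ is the first index with $c_i\ge i+m$, so that $c_{i-1}<c_i$. Take any $\Sigma_\mu$ containing $c_i$, and put $r=\mu-i+1$. If $c_{\mu-m}\ge i$, then $\Sigma_\mu\ge mi+rm>\mu m$. Otherwise $c_l-c_{l-m}\ge m+1$ for $i\le l\le\mu$, and so $\Sigma_\mu\ge\Sigma_{i-1}+r(m+1)>\mu m$. Thus $c_i$ can be lowered by one, a contradiction. ∎

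## 3 Some properties

### 3.1 Single-crossing costs

Fix a set of times $\mathcal T=\{\tau_1<\dots<\tau_N\}$. The *marginal costs* of job $j$ are $\delta_j(s)=f_j(\tau_{s+1})-f_j(\tau_s)$ for $s<N$, and we put $\delta_j(N)=0$. The costs are *single-crossing on $\mathcal T$* if, for any two jobs $i$ and $j$, the sequence $\delta_i(s)-\delta_j(s)$ changes sign at most once, zeros being ignored.

**Lemma 2.** *Each of the families $w_jf(C_j)$ with $f$ nondecreasing, $w_jU_j$, and $w_jT_j^q$ with a common exponent $q\ge1$ is single-crossing on every $\mathcal T$.*

**Proof.** In the first family there is no sign change. In the second, $\delta_i-\delta_j$ has at most two nonzero terms.

For the third, let $d_i\le d_j$. The function $f_i-f_j$ is nondecreasing up to $d_j$. For $t>d_j$ its derivative has the sign of
$$w_i\Big(\frac{t-d_i}{t-d_j}\Big)^{q-1}-w_j,$$
which is nonincreasing in $t$. So $f_i-f_j$ is first nondecreasing and then nonincreasing. ∎

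Assume for the rest of this section that the costs are single-crossing. We say that $i$ is *more urgent* than $j$ at $s$, written $i\succ_s j$, if the vector
$$\big(\delta_i(s),\delta_i(s-1),\dots,\delta_i(1),\delta_i(s+1),\dots,\delta_i(N),\,i\big)$$
is lexicographically larger than the corresponding vector of $j$. This is a total order. A comparison is decided by the last nonzero term of $\delta_i-\delta_j$ at or before $s$. Failing that, it is decided by the first nonzero term, and then by the job indices. Therefore *any two jobs exchange their order at most once as $s$ increases.*

An *$s$-head* is the set of the $r$ most urgent jobs at $s$, for some $0\le r\le n$. A *wedge* is a set $B\setminus A$, where $A$ is an $a$-head, $B$ is a $b$-head and $a\le b$. Single jobs and the set of all jobs are wedges.

**Lemma 3.**

1) *There are $O(n^2)$ distinct heads and $O(n^4)$ wedges.*

2) *Let $a<b$, let $H_a$ be an $a$-head and let $H_b$ be a $b$-head. There are $s$-heads $H_s$, $a<s<b$, such that the membership of each job changes at most once along $H_a,H_{a+1},\dots,H_b$.*

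**Proof.** 1) Pass from $\succ_s$ to $\succ_{s+1}$ by transposing adjacent inverted pairs. Over all $s$ there are at most $\binom n2$ transpositions, and each changes one initial segment of the order.

2) Suppose that $H_s$ is defined and $s+1<b$. Every job in $H_s\cap H_b$ is more urgent than every job outside $H_s\cup H_b$, both at $s$ and at $b$. The same therefore holds at $s+1$. Let $H_{s+1}$ be the smallest $(s+1)$-head containing $H_s\cap H_b$. Then $H_{s+1}\subseteq H_s\cup H_b$. Thus, once the membership of a job agrees with its membership in $H_b$, it never changes again. ∎

Part 2) is the discrete form of Levi's lemma mentioned in the Introduction.

### 3.2 Decomposition property

We define *decomposable* job sequences recursively. A sequence of one job is decomposable. A longer sequence with job set $S$ is decomposable if $S$ is a wedge and, for some head $H$, the sequence consists of a decomposable ordering of $S\cap H$ followed by a decomposable ordering of $S\setminus H$, both nonempty.

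**Theorem 1.** *Let the costs be single-crossing on $\mathcal T$, and let $c_1\le\dots\le c_n$ belong to $\mathcal T$. Then some decomposable sequence $(j_1,\dots,j_n)$ minimizes $\sum_i f_{j_i}(c_i)$ over all orderings of the jobs.*

**Proof.** For $s<N$, increase $\delta_j(s)$ by $\varepsilon$ times the number of jobs less urgent than $j$ at $s$. Keep $f_j(\tau_1)$ and the orders $\succ_s$ unchanged. For small $\varepsilon>0$, an optimal ordering for the new costs is optimal for the old ones. So we may assume that $i\succ_s j$ implies $\delta_i(s)>\delta_j(s)$ for $s<N$.

Take an optimal assignment of the jobs to $c_1,\dots,c_n$, and let job $j$ receive time $\tau_{t(j)}$. This solves a transportation problem in which the demand of $\tau_t$ is its multiplicity, possibly zero, among the $c_i$. By duality there are prices $\pi(1),\dots,\pi(N)$ such that, for every $j$, the index $t(j)$ minimizes
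$$g_j(t)=f_j(\tau_t)+\pi(t).$$

We prove the following claim by induction on $|S|+b-a$.

*Let $S=B\setminus A\ne\emptyset$, where $A$ is an $a$-head and $B$ is a $b$-head, and suppose that $a\le t(j)\le b$ for all $j\in S$. Then $S$ has a decomposable ordering along which $t(j)$ is nondecreasing.*

The theorem is the case $a=1$, $b=N$, $A=\emptyset$, $B=\{1,\dots,n\}$.

The claim is trivial for $|S|=1$, so let $|S|\ge2$. Let $u$ be the most urgent job of $S$ at $a$, and let $v$ be the least urgent job of $S$ at $b$. Enlarge $A$ to $\{j:j\succ_a u\}$ and shrink $B$ to $\{j:j\succ_b v\}\cup\{v\}$. This leaves $S$ unchanged. Now $A^+=A\cup\{u\}$ is an $a$-head and $B^-=B\setminus\{v\}$ is a $b$-head.

If $t(u)=a$, put $\{u\}=S\cap A^+$ first and apply induction to $B\setminus A^+$. If $t(v)=b$, put $\{v\}=S\setminus B^-$ last and apply induction to $B^-\setminus A$. We may therefore assume
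$$t(u)>a,\qquad t(v)<b. \tag{4}$$
In particular $a<b$. We now choose heads $H_a,\dots,H_b$, marginal costs $h(a),\dots,h(b-1)$ of a fictitious job, and an index $z$ that minimizes
$$G(t)=\pi(t)+\sum_{s=a}^{t-1}h(s)\qquad\text{over } a\le t\le b.$$

*Case 1: $u\ne v$.* Put $H_a=A^+$ and $H_b=B^-$, and take the other heads from Lemma 3. Choose $h(s)$ so that $\delta_j(s)>h(s)$ for $j\in H_s$ and $\delta_j(s)<h(s)$ for $j\notin H_s$. Let $z$ be any minimizer of $G$. Job $u$ lies in all these heads, and job $v$ lies in none.

*Case 2: $u=v$.* Put $H_s=\{j:j\succ_s u\}$ and $h(s)=\delta_u(s)$. Then $H_a=A$ and $H_b=B^-$, and the strict inequalities of Case 1 hold for all $j\ne u$. Since $G$ differs from $g_u$ by a constant, we may take $z=t(u)$.

In both cases the membership of each job changes at most once along the heads. Hence
$$A\cap B\subseteq H_a\cap H_b\subseteq H_z\subseteq H_a\cup H_b\subseteq A\cup B. \tag{5}$$
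Moreover, every job of $S\setminus\{u,v\}$ lies in $H_b\setminus H_a$. So no job of $S$ ever leaves the heads.

Let $j\in S\cap H_z$. Then $\delta_j(s)>h(s)$ for $z\le s<b$, and thus
$$g_j(t)-g_j(z)>G(t)-G(z)\ge0\qquad (z<t\le b).$$
It follows that $t(j)\le z$.

Let $j\in S\setminus H_z$. Either $j=u=v$ and $t(j)=z$, or $\delta_j(s)<h(s)$ for $a\le s<z$. In the latter case
$$g_j(z)-g_j(t)<G(z)-G(t)\le0\qquad (a\le t<z).$$
Either way $t(j)\ge z$.

In particular $t(u)\le z\le t(v)$, so $a<z<b$ by (4). By (5),
$$S\cap H_z=H_z\setminus A,\qquad S\setminus H_z=B\setminus H_z.$$
These are wedges whose jobs are assigned within the shorter intervals $[a,z]$ and $[z,b]$. If one is empty, apply induction to the other. Otherwise apply induction to both and concatenate the orderings. ∎

## 4 Algorithmic and complexity aspects

### 4.1 Single-crossing objective function: Integer solution

The wedges do not depend on the times $c_i$ in Theorem 1. This allows us to choose the times and the job order together.

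A *profile graph* of width $\omega$ has layers $V_1,\dots,V_n$ of at most $\omega$ vertices each. Every vertex $x$ has a time $\tau(x)\in\mathcal T$. Every arc $(x,y)$ joins a layer to the next one and satisfies $\tau(x)\le\tau(y)$.

**Theorem 2.** *Let a profile graph of width $\omega$ and single-crossing costs on $\mathcal T$ be given. A path $(x_1,\dots,x_n)$ and an ordering $(j_1,\dots,j_n)$ that minimize $\sum_i f_{j_i}(\tau(x_i))$ can be found in $O(n^7\omega^3+Nn^2)$ time.*

**Proof.** We define $\Phi(S,x,y)$ for every nonempty wedge $S$ and all $x\in V_i$, $y\in V_{i+|S|-1}$. Let $\Phi(\{j\},x,y)$ be $f_j(\tau(x))$ if $x=y$, and $\infty$ otherwise. For $|S|\ge2$ let
$$\Phi(S,x,y)=\min\big\{\Phi(S\cap H,x,z)+\Phi(S\setminus H,z',y)\big\}.$$
The minimum is over all heads $H$ for which both parts are nonempty wedges, and over all arcs $(z,z')$ leaving layer $i+|S\cap H|-1$. An empty minimum is $\infty$.

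By induction, a finite $\Phi(S,x,y)$ is the cost of some ordering of $S$ along some path from $x$ to $y$. Also by induction, it is at most the cost of every decomposable ordering along every such path. Applying Theorem 1 to the times on an optimal path shows that $\min_{x,y}\Phi(\{1,\dots,n\},x,y)$ is the optimum.

The order $\succ_{s+1}$ is obtained from $\succ_s$ by a stable sort, so the heads can be listed in $O(Nn^2)$ time. There are $O(n^6)$ pairs $(S,H)$, and the two parts of a pair can be looked up in $O(n)$ time. For each processed wedge $S'$ we also store the minimum of $\Phi(S',z',y)$ over the successors $z'$ of each vertex $z$. Each pair then takes $O(n\omega^3)$ time. ∎

**Theorem 3.** *If the costs are nondecreasing and single-crossing on $\{m,\dots,n+m-1\}$, then $O|p_{ij}=1|\sum f_j(C_j)$ is solvable in $2^{O(m)}n^7$ time. In particular, this holds for $\sum w_jT_j$ and $\sum w_jT_j^2$.*

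**Proof.** Let $V_i$ consist of the nondecreasing integer tuples $(c_{i-m+1},\dots,c_i)$ with sum at least $im$, in which $c_l=0$ for $l\le0$ and the other entries satisfy the bounds (3). The time of such a tuple is $c_i$. Join tuples in consecutive layers if they agree on their common indices.

The paths through all layers are exactly the sorted integer vectors satisfying (1) and (3). By Lemma 1, one of them is optimal. The nonzero entries in a layer take at most $2m-1$ values, so $\omega\le\binom{3m-2}{m}<8^m$. Now apply Theorem 2, Lemma 2 and Result A. ∎

### 4.2 Weighted tardiness on two machines: Continuous solution

**Theorem 4.** *The problems $P2|p_j=p,pmtn|\sum w_jT_j$ and $O2|p_{ij}=1,pmtn|\sum w_jT_j$ with arbitrary rational data are solvable in $O(n^{10})$ time.*

**Proof.** Scale time so that $p=2$. A sorted feasible vector $(c_i)$ has $c_i\ge i$. It therefore remains sorted and feasible when each $c_i$ is replaced by $\min\{c_i,i+1\}$. So it suffices to consider the polytope
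$$c_1=2,\qquad i\le c_i\le i+1,\qquad c_{i-1}+c_i\ge2i\quad(i=2,\dots,n).$$

Fix the job order of an optimal solution. Restrict each $c_i$ to the side of its job's due date on which it lies in that solution. The objective is now linear and attains its minimum at a vertex.

At a vertex, consider a maximal run of indices linked by tight constraints $c_{i-1}+c_i=2i$. Some variable of the run equals an integer or a due date. Otherwise we could add $+\varepsilon$ and $-\varepsilon$ alternately along the run, with either initial sign.

Hence every $c_i$ is congruent modulo 1 to $0$ or to some $\pm d_j$. This leaves at most $2n+2$ values in $[i,i+1]$. Use them as layer $V_i$, with $V_1=\{2\}$, and let the inequalities $c_{i-1}+c_i\ge2i$ define the arcs. Theorem 2 applies with $\omega=O(n)$ and $N=O(n^2)$. ∎

This answers Open Problem 10 of [16] in the negative, unless FPT = W[1].

### 4.3 Weighted tardiness on more machines

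Our two reductions share a framework. The number $n$ is a multiple of $m$, a number $k\in\{0,m/2\}$ is fixed, and $\kappa=(m-1)/2-k/m$. The due dates are nondecreasing, with
$$d_1=\dots=d_{m+1}=m+1+\kappa.$$
Raising $D_j$ to $d_j$ costs nothing. We therefore consider only feasible real vectors with $D_j\ge d_j$, and we write $T_j=D_j-d_j$.

Put $D_{(i)}=i+\kappa+x_i$. For $\mu\ge m$, inequality (1) becomes
$$x_{\mu-m+1}+\dots+x_\mu\ge k. \tag{6}$$
Arrange the positions $m+1,\dots,n$ in consecutive rows of length $m$. Let $x_{r,l}$ be the entry in row $r$ and column $l$, and define
$$y_{r,l}=x_{r,1}+\dots+x_{r,l},\qquad \xi_r=y_{r,m}-k\ge0,\qquad \xi=\sum_r\xi_r,\qquad Z=\sum_{i>m}\Big(i+\frac{m-1}2-d_i\Big).$$

**Lemma 4.**

1) *$D_{(i)}\ge d_i$ for all $i$, and $\sum_jT_j\ge Z+\xi$.*

2) *$y_{r+1,l}\ge y_{r,l}-\xi_r$.*

3) *If $D_{(i)}<d_{i+1}$, then $D_j\le D_{(i)}$ for $j\le i$ and $D_j\ge D_{(i+1)}$ for $j>i$.*

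4) *Conversely, let numbers $x_i\le1$, $i>m$, be given. Suppose that $c_i=i+\kappa+x_i$ is nondecreasing, every row has sum $k$, and each $y_{r,l}$ is nondecreasing in $r$. Put $D_j=d_j$ for $j\le m$, and suppose that the values $c_i$ are distributed among the other jobs with $D_j\ge d_j$. Then $\mathbf D$ is feasible and $\sum_jT_j=Z$.*

**Proof.** Part 1) follows by sorting the inequalities $D_j\ge d_j$ and summing $D_{(i)}-d_i$ over $i>m$. Part 2) is (6) for the window ending in column $l$ of row $r+1$. In part 3), the $n-i$ jobs $j>i$ all have $D_j>D_{(i)}$, so they fill the last $n-i$ positions.

In part 4), we have $D_{(1)}\ge m$, and the assumptions give (6) for all windows inside the rows. The first $m$ positions have $x_i=m+1-i\ge1$. So every window meeting them has at least the sum of the first row. Summing $c_i-d_i$ gives $Z$. ∎

**Theorem 5.** *When $m$ is part of the input, $O|p_{ij}=1|\sum w_jT_j$ and $P|p_j=p,pmtn|\sum w_jT_j$ are strongly NP-hard, even with only two distinct weights. Under the Exponential Time Hypothesis, neither is solvable in $2^{o(m)}n^{O(1)}$ time.*

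**Proof.** We reduce from the problem of deciding whether a graph with vertices $1,\dots,m$, where $m=2k\ge4$, and edge set $E\ne\emptyset$ has a clique of size $k$. The general clique problem reduces to this one by adding universal or isolated vertices, which at most doubles the number of vertices. So the problem is NP-hard, and under the hypothesis it has no $2^{o(m)}$ algorithm [10].

*Construction.* The columns represent the vertices. We test the edges in many identical rounds, a repetition device used, for example, in [15]. Put
$$R=12m^2|E|+1,\qquad L=2R|E|.$$
The rows form $R$ *rounds*. Each round has one *phase* for each edge, and each phase has $L+2$ rows.

The *gates* of the phase of edge $\{a,b\}$ are the positions in columns $a$ and $b$ of its first row, together with its last $m+1$ positions. Position $m$ is also a gate. Here $\kappa=k-1$, and for $m\le i<n$ we put
$$d_{i+1}=\begin{cases}i+\kappa+1&\text{if } i \text{ is a gate},\\ i+\kappa&\text{otherwise.}\end{cases}$$

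The job whose index $j$ is the first position of a phase is the *runner* of that phase. It has $d_j=j+\kappa$. Runners have weight $W=3Z$, and all other jobs have weight $W+1$. Thus
$$F=(W+1)\sum_jT_j-\sum_{j\text{ runner}}T_j. \tag{7}$$
The threshold is $Y=(W+1)Z-R\binom k2Lm$. All data are integers bounded by a polynomial in $m$.

*From a clique to a schedule.* Put $x_i=1$ in the columns of the clique and $x_i=0$ elsewhere. Start by giving job $i>m$ the deadline $c_i=i+\kappa+x_i$.

Consider a phase whose edge lies in the clique, and let $j$ be its runner. Then $c_i\ge d_{i+1}$ for $j\le i<j+Lm$. Move each of the jobs $j+1,\dots,j+Lm$ one position earlier, and give the runner the deadline $c_{j+Lm}$. It then has $T_j\ge Lm$. By Lemma 4(4) and (7), we obtain a feasible integer vector with $F\le Y$.

*From a schedule to a clique.* Let a feasible real vector have $F\le Y$. Since $F\ge W(Z+\xi)$, we have $\xi\le1/3$. By Lemma 4(1), all entries $x_i$ are at least $-1$, and those in the last row of a phase are nonnegative. In particular $-m\le y_{r,l}\le 3m/2$.

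By Lemma 4(2), the decreases of $y_{r,l}$ as $r$ grows total at most $1/3$. Its total variation is therefore at most $5m/2+2/3\le3m$. Consequently
$$\sum_r\sum_l|x_{r+1,l}-x_{r,l}|\le6m^2.$$
Call a round *quiet* if the pairs of consecutive rows inside it contribute less than $1/2$ to this sum. At most $12m^2$ rounds are not quiet.

In a quiet round, let $X$ be the set of columns that contain an entry of at least 1. The last row of the round is nonnegative, and its entries in $X$ sum to more than $|X|-1/2$. The whole row sums to at most $k+1/3$. Hence $|X|\le k$.

Call a phase *successful* if both gates in its first row have $x_i\ge1$. Suppose that there is no clique of size $k$. Then a quiet round has at most $\binom k2-1$ successful phases. The total number of successful phases is thus at most
$$R\Big(\binom k2-1\Big)+12m^2|E|=R\binom k2-1.$$

Let $j$ be a runner and let $i\ge j$ be a gate with $x_i<1$. Then $D_j\le D_{(i)}$, by Lemma 4(3) or because $i=n$. So $T_j<i+1-j$. The last row of every phase contains such a gate, since its sum is less than $m$. Therefore $T_j<(L+2)m$ always, and $T_j<m$ if the phase is not successful. It follows that
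$$\sum_{j\text{ runner}}T_j<2mR|E|+\Big(R\binom k2-1\Big)Lm=R\binom k2Lm.$$
By (7) and Lemma 4(1), $F>Y$, a contradiction. ∎

**Theorem 6.** *For every fixed $m\ge3$, the problem $Pm|p_j=p,pmtn|\sum w_jT_j$ is NP-hard.*

**Proof.** We reduce from Subset Sum [8], with positive integers $a_1,\dots,a_\nu$ and target $b$, where $1\le b\le A=\sum_h a_h$. Put $k=0$, $\theta=1/(10A^2)$ and $W=2A/\theta$.

*Construction.* There are $2\nu+1$ rows, and we place job $i$ in the row and column of position $i$. The job in column 3 of row $2h$ is *item job* $h$. The jobs in column 2 of the odd rows are *reset jobs*. For $i>m$ let $d_i=i+\kappa+e_i$, where
$$e_i=\begin{cases}a_h\theta-1&\text{for item job } h,\\ -b\theta&\text{for the other jobs in column } m,\\ 0&\text{otherwise.}\end{cases}$$
These due dates are nondecreasing. Item job $h$ has weight $W+a_h$, reset jobs have weight $2W$, and all others have weight $W$. The threshold is $Y=WZ+A-b$. Multiplying all times, and the threshold, by $2/\theta$ gives an instance with integer data.

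*From a subset to a schedule.* Suppose that $\sum_{h\in I}a_h=b$. Put $s_h=\theta\sum_{g\in I,\,g\le h}a_g$, and take
$$\text{row }2h:\ (s_{h-1},\,s_h-s_{h-1},\,0,\dots,0,\,-s_h),\qquad \text{row }2h+1:\ (s_h,\,0,\dots,0,\,-s_h).$$
Give job $i$ the deadline $c_i$, but exchange the deadlines in columns 2 and 3 of row $2h$ for $h\in I$. Lemma 4(4) applies. The reset jobs and the item jobs in $I$ have $T_j=0$, and the other item jobs have $T_j\le1$. Thus $F\le Y$.

*From a schedule to a subset.* Let $F\le Y$. Denote the tardiness of item job $h$ by $T^h$ and that of the reset job in row $r$ by $\zeta_r$. Put $\zeta=\sum_r\zeta_r$. Lemma 4(1) gives
$$W(\xi+\zeta)+\sum_h a_hT^h\le A-b, \tag{8}$$
and so $\xi+\zeta\le\theta/2$.

In an odd row $r$, the bounds $x_i\ge e_i$ give $0\le y_{r,l}\le b\theta+\xi_r$ for all $l$. In particular $x_{r,1}<1$, and Lemma 4(3) yields $x_{r,2}\le\zeta_r$. Two applications of Lemma 4(2) now give
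$$y_{2h+1,1}\ge y_{2h,2}-\xi_{2h}-\zeta_{2h+1}\ge y_{2h-1,1}+x_{2h,2}-\xi_{2h-1}-\xi_{2h}-\zeta_{2h+1}.$$
Summing over $h$, we obtain $\sum_h x_{2h,2}\le b\theta+\xi+\zeta\le(b+\tfrac12)\theta$. All $x_{2h,2}$ are nonnegative. Hence the set $I=\{h:x_{2h,2}\ge a_h\theta\}$ satisfies $\sum_{h\in I}a_h\le b$.

Lemma 4(2) and the bounds for the odd rows also give
$$x_{2h,3}=y_{2h,3}-y_{2h,2}\ge-b\theta-\xi.$$
For $h\notin I$, Lemma 4(3) then gives $T^h\ge x_{2h,3}+1-a_h\theta\ge1-3A\theta$. By (8), $\sum_{h\notin I}a_h\le A-b+3/10$. Therefore $\sum_{h\in I}a_h=b$. ∎

### 4.4 Squared tardiness and two crossings

The next theorem shows that, unless P = NP, the polynomial algorithms of [7] do not extend to squared tardiness with individual due dates.

**Theorem 7.** *When $m$ is part of the input, $O|p_{ij}=1|\sum w_jT_j^2$ is strongly NP-hard.*

Finally, the number of crossings in Theorem 3 cannot be increased.

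**Theorem 8.** *The problem $O2|p_{ij}=1|\sum f_j(C_j)$ is strongly NP-hard for nondecreasing costs such that, on $\{2,\dots,n+1\}$, every difference $\delta_i-\delta_j$ changes sign at most twice.*

Both proofs are in the Appendix.

## 5 Conclusions

For a fixed number of machines, the nonpreemptive unit-time open shop is polynomially solvable when marginal costs cross at most once. With two crossings it is strongly NP-hard already on two machines. For weighted tardiness, the boundary of tractability lies between fixed and variable $m$ in the nonpreemptive open shop, and between two and three machines for preemptive equal-length jobs.

Theorem 2 applies to any model with interchangeable jobs whose sorted completion times are described by a small profile graph. Two questions remain open here. The first is whether the problem of Theorem 6 has a pseudopolynomial algorithm. The second is the complexity of preemptive weighted squared tardiness on two machines.

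## Appendix

**Proof of Theorem 7.** Call a set $X$ of nodes of a digraph *closed* if $b\in X$ implies $a\in X$ for every arc $(a,b)$. It is NP-hard to decide whether there is a closed set of a given size $g$.

To see this, take a graph with edge set $E$ and a clique size $q$ with $\binom q2\le|E|$. Replace each vertex by a directed cycle of $|E|+1$ nodes. Add a node for each edge, with an arc to it from the cycle of each of its ends. A closed set of size $q(|E|+1)+\binom q2$ consists of exactly $q$ cycles and $\binom q2$ edge nodes. So it exists if and only if the clique does.

*Construction.* Let the digraph have nodes $0,\dots,\nu-1$ and $\eta\ge1$ arcs. Put $m=4\nu$ and $k=2\nu$. Each time has a *type*, determined by its residue modulo $m$. For node $a$, the residues $3a$, $3a+1$ and $3a+2$ have types 1, free and 0, respectively. Of the remaining $\nu$ residues, $\nu-g$ have type 1 and $g$ have type 0.

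Put $Q=2\eta m$ and $H=(Q+6\eta+4)m$. For the $e$-th arc $(a,b)$, define two *special* times
$$s_e=(Q+6e)m+3a+1,\qquad s'_e=(Q+6e+1)m+3b+1.$$
Let $z_e=(s_e+s'_e+1)/2$ and $\ell_e=(s'_e-s_e-1)/2$. Then $0\le\ell_e<m$, and
$$\Theta:=\sum_e\frac{\ell_e^2}{z_e-1}\le\frac12.$$

Next define multipliers for (2). Let $\lambda_m=2m+1$, let $\lambda_t=2+\lambda_{t-m}$ for $m<t\le H-m$, and let $\lambda_t=0$ for all other $t$. Put
$$\rho(s)=\sum_{t=s-m+1}^{s}\lambda_t,\qquad \phi(D)=\sum_{s=m}^{D-1}\rho(s).$$
Then $\rho(s)=2s+1$ for $m\le s\le H-m$, and $\rho$ is nonincreasing afterwards. Since $m$ divides $H$, we have $\lambda_{H-m}\ge 2m+1$. Hence $\rho(s)\ge9$ for $m\le s<H$.

There are $k$ initial jobs with due date $m$ and weight $\rho(m)+1$. In addition there is one job for each time $s$ with $m\le s<H$:

- If $s$ is not special, job $s$ has due date $s$. Its weight is $\rho(s)+1$, $\rho(s)$ or $\rho(s)-1$ for type 0, free or 1, respectively.
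- Job $s_e$ has due date 0 and weight 1.
- Job $s'_e$, called *probe* $e$, has due date 1 and weight $z_e/(z_e-1)$. Its cost at a time $D\ge m$ equals $D^2-z_e+(D-z_e)^2/(z_e-1)$.

*Rewriting the objective.* Let $\mathbf D$ be a feasible integer vector, and let $\sigma_t\ge0$ be the slack in (2). Then
$$\sum_j\phi(D_j)=\sum_s\rho(s)\big(n-K(s)\big)=\sum_t\lambda_t(mn-mt+\sigma_t).$$

Consider $f_j(D)-\phi(D)$ on the integers $D\ge m$. For a nonspecial job $s$ of weight $w$, the increments of this function are negative before $s$. The increment at $s$ is $w-\rho(s)$. At $s+i$, $i\ge1$, it is $w(2i+1)-\rho(s+i)>0$. So the set of minimizers is $\{s\}$, $\{s,s+1\}$ or $\{s+1\}$ for type 0, free or 1, respectively. Likewise, an initial job has the unique minimizer $m$. The function $D^2-\phi(D)$ is constant on $[m,H-m]$ and nondecreasing afterwards.

Writing $D^e$ for the deadline of probe $e$, we conclude that
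$$F=Y_0+J+\sum_e\frac{(D^e-z_e)^2}{z_e-1}.$$
Here $Y_0$ is a computable constant and $J$ is a nonnegative integer. We have $J=0$ exactly when $\sigma_t=0$ for $m\le t\le H-m$, every initial or nonspecial job is at one of its minimizers, and every special job minimizes $D^2-\phi(D)$.

*From a closed set to a schedule.* Let $X$ be closed with $|X|=g$. Let $x_s$ be the type of $s$ if that type is 0 or 1. On residue $3a+1$, let $x_s$ be 1 if $a\in X$ and 0 otherwise. Any $m$ consecutive values $x_s$ sum to $k$.

Give the initial jobs deadline $m$, and give job $s$ deadline $s+x_s$. Then $K(s)\le s-k+1-x_s$ for $s\ge m$, with equality for $s<H$. So (2) holds for $t\ge m$, with equality for $t\le H-m$. For $t<m$, its left-hand side is at most $t\big(k+\frac{t+1}{2}\big)\le mt$. Thus the vector is feasible and $J=0$.

For the $e$-th arc $(a,b)$, the deadlines of its two special jobs lie at distances
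$$\ell_e+1-x_{s_e}\qquad\text{and}\qquad\ell_e+x_{s'_e} \tag{9}$$
from $z_e$. Since $X$ is closed, one of these equals $\ell_e$. Exchange the two deadlines if necessary, so that the probe receives that one. Then $F=Y_0+\Theta$.

*From a schedule to a closed set.* Suppose that $F<Y_0+\Theta+1/H$. Then $J=0$. Define $x_s=s-k+1-K(s)$ for $m\le s<H$. Since the slacks vanish, $x$ has period $m$, and each period sums to $k$.

Let $y_s\in\{0,1\}$ be the tardiness of a nonspecial job $s$, and put $y_s=0$ for special $s$. Let $\alpha(s)$ count the special times up to $s$. Let $\beta(s)$ count the special jobs with deadline at most $s$. Counting $K(s)$ gives
$$x_s=y_s+\alpha(s)-\beta(s).$$
Thus $x_s\le y_s$ in the first period and $x_s\ge y_s$ in the last. By periodicity, $x_s\in\{0,1\}$ everywhere, and $x_s$ equals the type of $s$ whenever $s$ is not free. At those times $\beta(s)=\alpha(s)$.

Neither neighbour of a special time $s$ is free. So exactly one special job has its deadline in $\{s,s+1\}$. As $\beta(s)=\alpha(s)-x_s$, this deadline is $s+x_s$. This accounts for all special jobs.

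Let $X$ consist of the nodes $a$ with $x=1$ on residue $3a+1$. The period sum gives $|X|=g$. The special deadlines belonging to arcs other than the $e$-th are more than $2m$ away from $z_e$. By (9), probe $e$ is therefore at distance at least $\ell_e$ from $z_e$. If its arc $(a,b)$ had $a\notin X$ and $b\in X$, the distance would be at least $\ell_e+1$, giving $F\ge Y_0+\Theta+1/H$. So $X$ is closed.

*Integer weights.* Multiply all weights by $M=2Hn(n+m)^2$ and round down. By Lemma 1 we need only consider deadlines below $n+m$. For these, rounding lowers the objective by less than $n(n+m)^2$, which is half of the gap $M/H$. The threshold $\lfloor M(Y_0+\Theta)\rfloor$ therefore separates the two cases, and all numbers are polynomially bounded. ∎

**Proof of Theorem 8.** We reduce from One-in-Three 3SAT without negated literals [8]. Let $b$ be five times the number of clauses. For $i=0,\dots,b-1$, *block* $i$ has an *early*, a *middle* and a *late* time, namely $5i+4$, $5i+5$ and $5i+6$. Put
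$$n=5b+2,\qquad \Lambda=4n^3,\qquad Z=\sum_{i=0}^{b-1}(15i+14).$$

For each $i=0,\dots,b$ there are two *guards*, with cost $\Lambda(Z+1)\max\{t-5i-2,0\}$. The other $3b$ jobs are *free*. Each free job has preferred times $\alpha$ and $\beta$, possibly equal, and cost
$$\Lambda t+(t-\alpha)^2(t-\beta)^2.$$

All these costs are nondecreasing for $t\ge0$. The costs of two free jobs differ by a polynomial of degree at most three, so their marginal costs cross at most twice. On $\{2,\dots,n+1\}$, the marginal cost of a guard is first zero and then exceeds that of every free job, which gives at most one crossing. Two guards do not cross.

*Vectors with $F\le\Lambda Z$.* In such a feasible integer vector every guard has cost zero. Let $\psi(t)$ count the free jobs with deadline at most $t$, and put $\psi_i(e)=\psi(5i+e)-3i$. Condition (2) reads $K(t)+K(t+1)\le2t$, and it implies $K(t)\le t$. Subtracting the guards gives
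$$\psi_i(2)+\psi_i(3)\le0,\qquad \psi_i(4)+\psi_i(5)\le4,\qquad \psi_i(6)\le\psi_i(7)\le3.$$

The deadlines of the free jobs sum to $\sum_{t\ge0}(3b-\psi(t))$, and $\psi(0)=\psi(1)=0$. This sum is therefore at least $Z$, with equality only if all the displayed bounds are attained. Since $\psi$ is nondecreasing, equality means that each block receives three free jobs, in the pattern (early, early, late) or (early, middle, middle). Conversely, any choice of these patterns satisfies (1), with the guards at the times $5i+2$.

Hence $F\le\Lambda Z$ is attainable if and only if the free jobs can be placed at preferred times so that each block has one of the two patterns.

*Preferred times.* Each block has one job that prefers only its early time. The other two jobs in the block must then form the pair (early, late) or (middle, middle).

Each clause owns five blocks: a *true block*, a *false block*, and one block for each of its three variable occurrences. The true block has a second job that prefers only its early time. Each occurrence has three jobs, with the following preferences:

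1. the early time of its own block, or the late time of its clause's true block;
2. the middle time of its own block, or the middle time of its clause's false block;
3. the late time of its own block, or the middle time of the block of the next occurrence of the same variable, in cyclic order.

This makes 15 free jobs per clause, as required.

Given a valid placement, call an occurrence true if its block takes the pair (middle, middle). Its third job must then go to the next occurrence, which is therefore also true. So the occurrences of each variable agree. The first job of an occurrence goes to the true block exactly when the occurrence is true. The true block takes exactly one late job, so each clause has exactly one true variable.

Conversely, take a one-in-three assignment. For a true occurrence, send job 1 to the true block, keep job 2, and send job 3 to the next occurrence. For a false occurrence, keep jobs 1 and 3, and send job 2 to the false block. Every block then has a valid pattern. All numbers are polynomially bounded. ∎
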